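\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{N-1}}
\newcommand{\F}{\mathcal{F}^s}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Random Vector Functional Link Networks Without Training:\\ How Many Function Values Must a Node Read?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the randomized neural network of Igelnik and Pao, the nodes are independent and each output weight is computed from one value of the target function. The mean square error with $n$ nodes was announced to be $O(1/n)$; Needell, Nelson, Saab, Salanevich and Schavemaker corrected this to $\eps+O(1/n)$. We ask how many function values a node must read for the announced rate to hold. In dimension $N$, for integrable activations, the answer is $N+1$. With $N$ or fewer, no distribution of the nodes, no linear or nonlinear rule for the output weights, and no order of smoothness is enough. More generally, we find the exact order of the minimax error for every smoothness $s$ and every fixed number $q$ of values per node, both in Euclidean space and for chart-based networks on manifolds. When the nodes may depend on one another, we show that the minimax error has order $n^{-2s/N}+(nq)^{-2s/(2N-1)}$ for all $n$ and $q$. Thus about $n^{1-1/N}$ values per node are necessary and sufficient to match a trained output layer.

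\medskip\noindent\textbf{Keywords:} Random Vector Functional Link, function approximation, ridge functions, Monte-Carlo methods, minimax rates
\end{abstract}

\section{Introduction}

A simple way to lower the cost of fitting a neural network is to leave most of its parameters to chance. A Random Vector Functional Link (RVFL) network with activation $\rho\colon\R\to\R$ is a function
\[
f_n(x)=\sum_{k=1}^n v_k\,\rho(\langle w_k,x\rangle+b_k),\qquad x\in\R^N,
\]
whose input weights $w_k$ and biases $b_k$ are drawn without reference to the target $f$. The output weights $v_k$ are usually fitted by least squares, so each of them depends on the entire training set.

The construction by which Igelnik and Pao \cite{IP} justified these networks uses far less. In the corrected form given by Needell, Nelson, Saab, Salanevich and Schavemaker \cite{NNSSS}, node $k$ draws a point $y_k$, a weight $w_k$ and a phase $u_k$, independently of the other nodes, and sets
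\begin{equation}\label{eq:IP}
b_k=-\langle w_k,y_k\rangle-\alpha u_k,\qquad v_k=\tfrac1n\,H_{\alpha,\Omega}(w_k,u_k)\,f(y_k),
\end{equation}
where $H_{\alpha,\Omega}$ is an explicit function with two scale parameters. Nothing is trained, and each node reads a single value of $f$. Igelnik and Pao announced a mean square error of order $1/n$. The bound proved in \cite{NNSSS} is $\eps+O(1/n)$, with $\alpha$ and $\Omega$ depending on $\eps$, and no rate is obtained when these parameters grow with $n$.

Later rates use global information about $f$ in each output weight. The constructions in \cite{GGO,SS} evaluate its Fourier transform, which is also the starting point of Barron's theorem \cite{Barron}. With unrestricted output weights, the optimal mean square error for smoothness $s$ is $n^{-2s/N}$. It is attained by prescribed hidden layers \cite{Mhaskar,LMX}, and Fu and Wang \cite{FW} obtain this exponent for sampled ones. Training-free methods such as \cite{MO} attach a localized kernel to each sample, which is much more than one node. To our knowledge, it has not been asked how the error depends on the number of values that an output weight may use.

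In this paper, we determine this dependence. The answer shows that the $\eps$ in \cite{NNSSS} cannot be removed from \eqref{eq:IP}, and it identifies the smallest number of values per node for which the announced rate is true.

\subsection{Notation}

We write $B(z,t)$ for a closed Euclidean ball, $K:=B(0,1)\subset\R^N$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(K)$. For $s>0$, the space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest being H\"older continuous with exponent $s-\lceil s\rceil+1$. The $C^0$ norm is the supremum norm. Our targets lie in
\[
\F:=\{f\in C^s(\R^N):\ \operatorname{supp}f\subset K,\ \|f\|_{C^s}\le1\}.
\]
A \emph{ridge function} with direction $\theta\in\Sp$ is a function of $\langle\theta,x\rangle$, and $\mathrm d\theta$ is the uniform probability measure on $\Sp$. We put $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}\dd x$, $\Delta_vf=f(\cdot+v)-f$, and $a_{h,z}(x)=a((x-z)/h)$. We fix a smooth function $\chi$, with support in the open unit ball, that equals $1$ on $B(0,\frac12)$. Constants in $\lesssim$ and $\asymp$ may depend on $N$, $s$ and $\rho$, and also on $q$ except in Theorem~\ref{thm:dep} and its proof.

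\subsection{Main results}

\begin{definition}
A \emph{node with $q$ readings} is a random tuple $(w,b,y_1,\dots,y_q,G)$ whose law does not depend on $f$. Here $w,y_l\in\R^N$, $b\in\R$, and $G\colon\R^q\to\R$ is a jointly measurable random function. The node contributes
\[
G\big(f(y_1),\dots,f(y_q)\big)\,\rho(\langle w,x\rangle+b)
\]
to the network. Let
\[
\mathcal E_{n,q}:=\inf\ \sup_{f\in\F}\ \E\|f-f_n\|^2,
\]
where the infimum is over all joint laws of $n$ such nodes. Let $\mathcal E^{\mathrm{iid}}_{n,q}$ be the same infimum over independent, identically distributed nodes, whose common law may depend on $n$.
\end{definition}

The network \eqref{eq:IP} has i.i.d.\ nodes with $q=1$ and linear $G$. Our first result covers all i.i.d.\ networks.

\begin{theorem}\label{thm:iid}
Let $\rho\in L^1(\R)\cap L^\infty(\R)$ with $\int\rho\ne0$. Fix integers $N,q\ge1$ and $s>0$, and put $\sigma:=\min\{s,q-1\}$. Then, for $n\ge2$,
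\[
\mathcal E^{\mathrm{iid}}_{n,q}\asymp
\begin{cases}
n^{-2s/(2N-1+2(s-\sigma))},&\sigma<N-\frac12,\\[2pt]
n^{-1}\log^2n,&\sigma=N-\frac12,\\[2pt]
n^{-1},&\sigma>N-\frac12.
\end{cases}
\]
In particular, the rate $O(1/n)$ is attainable if and only if $s>N-\frac12$ and $q\ge N+1$.
\end{theorem}

With one reading, the best possible rate is therefore $n^{-2s/(2s+2N-1)}$. The failure of the rate $1/n$ is also visible on individual targets.

\begin{corollary}\label{cor:single}
Let $\rho$ be as in Theorem~\ref{thm:iid} and $q\le N$. For every sequence of i.i.d.\ networks with $q$ readings and linear rules $G$, there is an $f\in C^\infty(\R^N)$, supported in $K$, with $\limsup_n n\,\E\|f-f_n\|^2=\infty$. This includes \eqref{eq:IP} with any sequences $\alpha_n,\Omega_n$.
\end{corollary}

One may suspect that the exponent $2N-1$ comes from independence, and that a designed network could avoid it through cancellation between large weights. Our second result rules this out. It includes all deterministic designs, and $q$ may grow with $n$.

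\begin{theorem}\label{thm:dep}
Let $\rho$ or $\rho'$ be a Schwartz function with nonzero integral, as for $\operatorname{sech}$, $\tanh$ and the Gaussian. Then, for all $n,q\ge1$, with constants independent of both,
\[
\mathcal E_{n,q}\asymp n^{-2s/N}+(nq)^{-2s/(2N-1)}.
\]
Hence the rate $n^{-2s/N}$ of a trained output layer is attainable if and only if $q\gtrsim n^{1-1/N}$.
\end{theorem}

Finally, we treat the architecture that \cite{NNSSS} proposes for manifolds. The precise setting is given in Section~\ref{sec:man}.

\begin{theorem}\label{thm:man}
For chart-based networks with i.i.d.\ nodes on a smooth compact $d$-dimensional manifold, Theorem~\ref{thm:iid} holds with $d$ in place of $N$.
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}
\item The upper bounds use explicit linear rules. When $\sigma>N-\frac12$, one node law serves for every $n$, and $\E f_n=f$.
\item The lower bounds use no property of $\rho$ and no bound on the weights. They remain true if each node carries its own ridge function in $L^2(K)$, chosen independently of $f$.
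\item By comparison with an inner and an outer ball, $K$ may be replaced by any compact set with nonempty interior.
\end{enumerate}
\end{remark}

Our constructions combine the plane wave decomposition \cite{John}, in the spirit of ridgelet analysis \cite{Candes}, with multilevel Monte-Carlo integration \cite{Heinrich} at a random level \cite{RG}. Integral formulas whose output weights are hyperplane integrals of derivatives of $f$ appear in \cite{KKV}. A gain from a second function value is familiar in derivative-free optimization \cite{DJWW}. The main work here is to show that nothing does better than finite differences. For this we hide small bumps behind random polynomials, by means of Kergin interpolation.

\subsection{Organization}

Section~\ref{sec:prelim} collects facts on Monte-Carlo integration, interpolation and ridge functions. Theorem~\ref{thm:iid} and Corollary~\ref{cor:single} are proved in Section~\ref{sec:iid}, Theorem~\ref{thm:dep} in Section~\ref{sec:dep}, and Theorem~\ref{thm:man} in Section~\ref{sec:man}. Four technical lemmas are stated where they are needed and proved in Section~\ref{sec:tech}.

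\section{Materials and Methods}\label{sec:prelim}

\subsection{Monte-Carlo integration in a Hilbert space}

If $f_n$ is the average of $n$ independent copies of a random element $X$ of $L^2(K)$, then
\begin{equation}\label{eq:MC}
\E\|f-f_n\|^2=\|f-\E X\|^2+\tfrac1n\,\E\|X-\E X\|^2 .
\end{equation}
For smooth integrands, the variance can be reduced by a classical method going back to Bakhvalov; see \cite{Novak}.

\begin{lemma}\label{lem:quad}
Let $A>N/2$ be an integer, $0<\delta\le1\le T$, and $D=\Sp\times[-T,T]$. There are $O(T\delta^{-N})$ random points $z_k\in D$ and random weights $|c_k|\lesssim\delta^N$ such that, for every smooth $F\colon D\to L^2(K)$, the sum $\sum_kc_kF(z_k)$ has mean $\int_DF$ and variance $\lesssim\delta^{N+2A}\|F\|_{H^A(D)}^2$. The constants depend only on $N$ and $A$.
\end{lemma}

\begin{proof}
Parametrize $\Sp$ by the faces of a cube and absorb the Jacobian into $F$. Divide $D$ into boxes $Q$ with sides $\asymp\delta$. On $Q$, let $IF$ be the tensor product interpolant of degree $A-1$ in each variable, and use $\int_QIF+|Q|(F-IF)(z_Q)$, with independent uniform points $z_Q\in Q$. The sum is unbiased and has variance at most $\sum_Q|Q|\int_Q\|F-IF\|^2$. Apply the Bramble--Hilbert lemma to each coordinate of $F$ in an orthonormal basis.
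\end{proof}

\subsection{Kergin interpolation}

For a smooth function $a$ and points $y_1,\dots,y_q\in\R^N$, the polynomial
\[
P(x)=\sum_{m=0}^{q-1}\int_{\Sigma_m}D^ma\big(t_0y_1+\dots+t_my_{m+1}\big)[x-y_1,\dots,x-y_m]\dd t
\]
agrees with $a$ at every $y_l$ \cite{Kergin,MM}. Here $\Sigma_m$ is the standard simplex, with total mass $1/m!$. The following consequence needs no separation between the points.

\begin{lemma}\label{lem:kergin}
Let $a$ be smooth and supported in $B(0,\frac12)$. For any $q$ points of $\R^N$ there is a polynomial $P$ of degree at most $q-1$, with coefficients $\lesssim\|a\|_{C^{q-1}}$, such that $\chi P=a$ at these points.
\end{lemma}

\begin{proof}
Interpolate at those points that lie in $K$, and use $\chi a=a$. At the other points both sides vanish.
\end{proof}

\subsection{Bumps and ridge functions}

For $0<h\le\frac18$, let $Z_h$ be a maximal $2h$-separated subset of $B(0,\frac18)$. Then $|Z_h|\asymp h^{-N}$, the bumps $\chi_{h,z}$ with $z\in Z_h$ have disjoint supports in $B(0,\frac14)$, and $\sum_z\|\chi_{h,z}\|^2\asymp1$.

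We call a finite family $(g_\nu)$ of smooth functions \emph{admissible} if $\sum_\nu\zeta_\nu g_\nu\in\F$ whenever all $|\zeta_\nu|\le1$. For a small constant $c_0>0$ and each $h$, the functions
\[
g_{h,z}:=c_0h^s\chi_{h,z},\qquad z\in Z_h,
\]
form an admissible family. A ridge function correlates only weakly with a bump.

\begin{lemma}\label{lem:corr}
For every ridge function $R\in L^2(K)$ and $z\in Z_h$, we have $|(R,\chi_{h,z})|\lesssim h^{N-1/2}\|R\|$.
\end{lemma}

\begin{proof}
Write $R(x)=\gamma(\langle\theta,x\rangle)$. The left side is $\lesssim h^{N-1}\int_I|\gamma|\lesssim h^{N-1/2}\|\gamma\|_{L^2(I)}$ for an interval $I\subset[-\frac12,\frac12]$ of length $2h$. The slices of $K$ over $I$ have volume $\gtrsim1$, so $\|\gamma\|_{L^2(I)}\lesssim\|R\|$.
\end{proof}

We also use that, for orthonormal vectors $e_1,\dots,e_L$ and a subspace $W$,
\begin{equation}\label{eq:dim}
\dim W\ge L-\sum_{i=1}^L\operatorname{dist}(e_i,W)^2,
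\end{equation}
as one sees from the trace of the orthogonal projection onto $W$.

\section{Results}

Both upper bounds rest on one integral representation. Let $\rho\in L^1\cap L^\infty$ with $\int\rho\neq0$. A dilation of $\rho$ can be absorbed into $w$ and $b$, so we assume that $\hat\rho\ne0$ on $[-2,2]$. Fix an even $\eta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Put $h_j=2^{-j}$, $\eta_0=\eta$, and $\eta_j(\tau)=\eta(\tau)-\eta(2\tau)$ for $j\ge1$. Let $f^{(j)}$ have Fourier transform $\eta_j(h_j|\xi|)\hat f(\xi)$.

The multipliers with $j\le J$ add up to $\eta(h_J|\xi|)$. Its kernel is a dilate of a Schwartz function with integral $1$ and vanishing higher moments, so Taylor's formula gives
\begin{equation}\label{eq:bias}
\Big\|f-\sum_{j=0}^Jf^{(j)}\Big\|_\infty\lesssim 2^{-Js},\qquad f\in\F .
\end{equation}

\begin{lemma}\label{lem:rep}
Fix an integer $r\ge0$. Put $D_{0,\theta}f=f$, and $D_{j,\theta}f=\Delta^r_{h_j\theta}f$ for $j\ge1$. There are real functions $\kappa_0$ and $\kappa_1=\kappa_2=\cdots$ in $L^1(\R)\cap L^\infty(\R)$, with compactly supported Fourier transforms, such that for all $f\in\F$ and $j\ge0$,
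\begin{equation}\label{eq:rep}
f^{(j)}(x)=h_j^{-N}\int_{\Sp}\int_{B(0,1+r)}\int_\R D_{j,\theta}f(y)\,\kappa_j(u)\,\rho\Big(\frac{\langle\theta,x-y\rangle}{h_j}-u\Big)\dd u\dd y\dd\theta .
\end{equation}
If $\rho$ is a Schwartz function, then so is $\kappa_1$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:iid}}\label{sec:iid}

\subsubsection{The upper bound}

Take $r=q-1$. Then a value of $D_{j,\theta}f$ requires at most $q$ readings, and $|D_{j,\theta}f|\lesssim h_j^\sigma$. Put
\[
\Gamma_J:=\sum_{j=0}^J h_j^{\sigma-N+1/2},\qquad p_j:=h_j^{\sigma-N+1/2}/\Gamma_J .
\]
Each node draws a level $j\in\{0,\dots,J\}$ with probability $p_j$. It then draws, independently, $\theta$ uniformly from $\Sp$, $y$ uniformly from $B(0,1+r)$, and $u$ with density $|\kappa_j|/\|\kappa_j\|_1$. It sets
\[
w=\frac{\theta}{h_j},\qquad b=-\langle w,y\rangle-u,\qquad
v=\frac{\operatorname{vol}(B(0,1+r))\,\|\kappa_j\|_1\operatorname{sgn}\kappa_j(u)}{n\,p_j\,h_j^N}\,D_{j,\theta}f(y).
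\]
Let $X$ be $n$ times the contribution of one node. By \eqref{eq:rep}, $\E X=\sum_{j\le J}f^{(j)}$. Since $\rho\in L^2(\R)$, we have $\|\rho(\langle w,\cdot\rangle+b)\|^2\lesssim h_j$, and so
\[
\E\|X\|^2\lesssim\sum_{j\le J}p_j^{-1}h_j^{2\sigma-2N+1}=\Gamma_J^2 .
\]
Now \eqref{eq:MC} and \eqref{eq:bias} give $\E\|f-f_n\|^2\lesssim2^{-2Js}+\Gamma_J^2/n$.

If $\sigma<N-\frac12$, then $\Gamma_J^2\asymp2^{J(2N-1-2\sigma)}$, and we take $2^J\asymp n^{1/(2N-1+2(s-\sigma))}$. If $\sigma=N-\frac12$, then $\Gamma_J=J+1$, and we take $2^J\asymp n^{1/(2s)}$. If $\sigma>N-\frac12$, then $\Gamma_\infty<\infty$, and we take $J=\infty$. This proves the three upper bounds.

\subsubsection{The lower bound}\label{sec:low}

Suppose that an i.i.d.\ network with $q$ readings satisfies
\begin{equation}\label{eq:hyp}
\E\|f-f_n\|^2\le\eps^2\qquad\text{for all smooth }f\in\F .
\end{equation}
We may assume that $\eps$ is below a small constant. As before, $X=X(f)$ is $n$ times the contribution of one node. The proof has four steps.

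\medskip\noindent\emph{Step 1: the bound $1/n$.}
Fix an admissible family of $q+1$ nonzero functions with disjoint supports, and let $f$ be their sum with independent random signs. Any $q$ points miss one of the supports, so each realization of the node is independent of one of the signs. The average of $\|f-X(f)\|^2$ over the signs is therefore $\gtrsim1$. By \eqref{eq:MC}, $\E\|f-f_n\|^2\ge\frac1n\E\|f-X\|^2$. Hence
\begin{equation}\label{eq:1n}
n\eps^2\gtrsim1,
\end{equation}
which settles the case $\sigma>N-\frac12$.

\medskip\noindent\emph{Step 2: a node must respond to bumps.}
The next lemma replaces $G$ by a linear rule.

\begin{lemma}\label{lem:lin}
Assume \eqref{eq:hyp} with $\eps\le1$, and let $(g_\nu)$ be admissible. There is a random pair $(\lambda,R)$, where $\lambda$ is a linear combination of $q$ point evaluations and $R$ is a multiple of the node's ridge function with $\|R\|\le1$, such that
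\[
\sum_\nu\big\|g_\nu-\E[\lambda(g_\nu)R]\big\|^2\le\pi^2\eps^2
\qquad\text{and}\qquad
\E\sum_\nu\lambda(g_\nu)^2\lesssim1+n\eps^2 .
\]
\end{lemma}

Write $\Lambda:=(\sum_\nu\lambda(g_\nu)^2)^{1/2}$. By \eqref{eq:1n}, $\E\Lambda\lesssim\sqrt n\,\eps$. If the family contains all $g_{h,z}$, $z\in Z_h$, then Cauchy--Schwarz gives
\[
\sum_{z\in Z_h}\E\big[\lambda(g_{h,z})(R,\chi_{h,z})\big]\ge c_0h^s\sum_z\|\chi_{h,z}\|^2-\pi\eps\Big(\sum_z\|\chi_{h,z}\|^2\Big)^{1/2}.
\]
The right side is $\gtrsim h^s$ once $h^s\ge C_1\eps$, for a large constant $C_1$. By Lemma~\ref{lem:corr},
\begin{equation}\label{eq:resp}
\E\sum_{z\in Z_h}|\lambda(g_{h,z})|\gtrsim h^{s-N+1/2}\qquad\text{whenever }h^s\ge C_1\eps .
\end{equation}
For each realization of $\lambda$, at most $q$ terms of this sum are nonzero.

\medskip\noindent\emph{Step 3: the case $\sigma<N-\frac12$.}
Take $h^s=C_1\eps$. Let the family consist of the bumps $g_{h,z}$ and the functions $c_0x^\beta\chi(x)$ with $|\beta|\le q-1$. It is admissible if $c_0$ is small.

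Clearly $|\lambda(g_{h,z})|\le\Lambda$. On the other hand, by Lemma~\ref{lem:kergin}, $\lambda(g_{h,z})=\lambda(\chi P)$ for a polynomial $P$ of degree at most $q-1$ with coefficients $\lesssim h^{s-q+1}$. Thus
\[
|\lambda(g_{h,z})|\lesssim\min\{1,h^{s-q+1}\}\,\Lambda=h^{s-\sigma}\Lambda .
\]
Inserting this in \eqref{eq:resp} yields $h^{\sigma-N+1/2}\lesssim\sqrt n\,\eps$. Since $h\asymp\eps^{1/s}$, we obtain $\eps^2\gtrsim n^{-2s/(2N-1+2(s-\sigma))}$.

\medskip\noindent\emph{Step 4: the case $\sigma=N-\frac12$.}
As $q-1$ is an integer, here $s=N-\frac12$. Let $J$ be the largest integer with $h_J^s\ge C_1\eps$, so that $J\asymp\log(1/\eps)$. For each $h=h_j$ with $3\le j\le J$, we put into the family the bumps $g_{h,z}$, $z\in Z_h$, and the functions
\begin{equation}\label{eq:mask}
c_0h^s\,(x^\beta\chi)_{4h,z},\qquad|\beta|\le q-1,\quad z\in Y_h,
\end{equation}
where $Y_h$ is a maximal $h$-separated subset of $B(0,\frac14)$. All supports lie in $K$, and those of one level have bounded overlap. A combination of level $j$ with coefficients in $[-1,1]$ therefore has derivatives of order $m$ bounded by $C_mc_0h_j^{s-m}$. Since $s$ is not an integer, the sum over the levels has $C^s$ norm $\lesssim c_0$, uniformly in $J$. So the family is admissible for small $c_0$.

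The following lemma says that a node can respond to only boundedly many levels in total.

\begin{lemma}\label{lem:scales}
For this family, every linear combination $\lambda$ of $q$ point evaluations satisfies
\[
\sum_{j=3}^J\sum_{z\in Z_{h_j}}|\lambda(g_{h_j,z})|\lesssim\Lambda,
\]
with a constant independent of $J$ and of the points.
\end{lemma}

The right side of \eqref{eq:resp} now equals $1$. Summing over the levels gives $\log(1/\eps)\lesssim\E\Lambda\lesssim\sqrt n\,\eps$. Either $\eps\ge n^{-1/4}$ or $\log(1/\eps)\ge\frac14\log n$, and in both cases $\eps^2\gtrsim n^{-1}\log^2n$. This completes the proof of Theorem~\ref{thm:iid}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Otherwise the Fr\'echet space of smooth functions supported in $K$ is the union, over $L\in\mathbb N$, of the sets
\[
\{f:\ n\,\E\|f-f_n\|^2\le L\text{ for all }n\ge L\}.
\]
These are convex and symmetric by linearity, and closed by Fatou's lemma. By Baire's theorem, one of them is a neighborhood of $0$. Then \eqref{eq:hyp} holds for some $s$ with $\eps^2=O(1/n)$. This contradicts Step~3, because $\sigma\le q-1<N-\frac12$.
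\end{proof}

\begin{remark}
Monotone sigmoids lose a further half derivative. Let $\rho$ be monotone, nonconstant and differentiable, with $\rho'\in L^1\cap L^\infty$. Apply Lemma~\ref{lem:rep} to $\rho'$ and integrate by parts in $u$. This gives \eqref{eq:rep} with $\kappa_j'$, which lies in $L^1$ by Bernstein's inequality. The bound $\|\rho(\langle w,\cdot\rangle+b)\|^2\lesssim h_j$ is replaced by $\lesssim1$.

Conversely, a monotone ridge function $R$ satisfies $|R|\lesssim\|R\|$ on $B(0,\frac12)$, since its absolute value at such a point is dominated by its absolute values on one of the caps $\{\pm\langle\theta,x\rangle>\frac12\}$. So Lemma~\ref{lem:corr} holds with $h^N$. The upper bound and Steps 1--3 then apply with $N$ in place of $N-\frac12$. They give $\mathcal E^{\mathrm{iid}}_{n,q}\asymp n^{-s/(N+s-\sigma)}$ for $\sigma<N$, and $\mathcal E^{\mathrm{iid}}_{n,q}\asymp n^{-1}$ for $\sigma>N$.
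\end{remark}

\subsection{Proof of Theorem~\ref{thm:dep}}\label{sec:dep}

\subsubsection{The lower bound}

Without independence we have no control on the size of a node, so we count dimensions instead. The next lemma is of the same type as the lower bounds for radial functions in \cite{KLM}. The property of polynomials on a ball that it uses goes back to \cite{LS}.

\begin{lemma}\label{lem:bump}
Let $z\in Z_h$, and let $U$ be a sum of $m$ ridge functions in $L^2(K)$ with $\|\chi_{h,z}-U\|\le\frac14\|\chi_{h,z}\|$. Then $m\gtrsim h^{1-N}$.
\end{lemma}

Suppose that a network has worst-case mean square error at most $\eps^2$, and put $h=(C_2\eps)^{1/s}$ for a large constant $C_2$. We may assume that $h\le\frac18$. Let $f=\sum_{z\in Z_h}\zeta_zg_{h,z}$ with independent random signs $\zeta_z$. Fix a realization of the nodes for which $\E_\zeta\|f-f_n\|^2\le\eps^2$, and set
\[
U_z:=(c_0h^s)^{-1}\,\E_\zeta[\zeta_zf_n].
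\]
The signs are orthonormal, so Bessel's inequality gives, for $C_2$ large,
\begin{equation}\label{eq:bessel}
\sum_z\|\chi_{h,z}-U_z\|^2\le\frac{\eps^2}{c_0^2h^{2s}}\le\frac1{32}\sum_z\|\chi_{h,z}\|^2 .
\end{equation}
All $U_z$ lie in the span of the $n$ ridge functions of the network. By \eqref{eq:dim}, $n\gtrsim h^{-N}$, that is, $\eps^2\gtrsim n^{-2s/N}$.

Let $m_z$ be the number of nodes that read a point in the support of $\chi_{h,z}$. Then $\sum_zm_z\le nq$. The output weight of any other node does not depend on $\zeta_z$, so $U_z$ is a sum of $m_z$ ridge functions. By \eqref{eq:bessel}, Lemma~\ref{lem:bump} applies to at least half of the points $z$. Hence $nq\gtrsim h^{-N}h^{1-N}$, that is, $\eps^2\gtrsim(nq)^{-2s/(2N-1)}$.

\subsubsection{The upper bound}

If $\rho'$ is a Schwartz function with nonzero integral, then so is $\rho(\cdot+1)-\rho$. At the cost of doubling the number of nodes, we may thus assume that $\rho$ itself is one.

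For each $J\ge0$ we construct a network with linear rules that has
\begin{equation}\label{eq:goal}
O(2^{JN})\text{ nodes},\qquad O(2^{J(2N-1)})\text{ readings in total},\qquad\E\|f-f_n\|^2\lesssim2^{-2Js}.
\end{equation}
Readings are counted separately for each node. This suffices: by linearity, a node with $q'$ readings can be split into $\lceil q'/q\rceil$ nodes with $q$ readings, which leaves at most $C(2^{JN}+2^{J(2N-1)}/q)$ nodes. We take the largest $J$ for which this is at most $n$. If there is none, then $n$ is bounded and the zero network will do.

Take $r=\lceil s\rceil$, $\mu=1/(8N+16s)$, and an integer $A\ge(s+1)/\mu$. We approximate each $f^{(j)}$, $0\le j\le J$, separately. Write
\[
i=J-j,\qquad h=h_j,\qquad M=2^{\mu i},\qquad\delta=2^{-J}M^4\le h .
\]
These choices ensure that
\begin{equation}\label{eq:par}
h^{2s}M^{-2A}+(\delta/h)^N\delta^{2s}\lesssim2^{-2Js}\,2^{-i/2}.
\end{equation}
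Substituting $t=\langle\theta,y\rangle+hu$ in \eqref{eq:rep} gives $f^{(j)}=\int_{\Sp}\int_\R F(\theta,t)\dd t\dd\theta$, where
\[
F(\theta,t)=V(\theta,t)\,\rho\Big(\frac{\langle\theta,\cdot\rangle-t}h\Big),\qquad
V(\theta,t)=h^{-N-1}\int_{B(0,1+r)}D_{j,\theta}f(y)\,\kappa_j\Big(\frac{t-\langle\theta,y\rangle}h\Big)\dd y .
\]

\medskip\noindent\emph{Step 1: choosing the nodes.}
By \eqref{eq:kappa} below, the Fourier transform of $V$ in $t$ is
\[
c_Nh^{-N}\,\frac{|h\tau|^{N-1}\eta_j(h\tau)}{\hat\rho(h\tau)}\,\hat f(\tau\theta).
\]
The fraction is bounded and vanishes for $|h\tau|\ge2$. If $j\ge1$, it also vanishes for $|h\tau|\le\frac12$. Differentiating $m$ times in $(\theta,t)$ produces factors $O(h^{-m})$ and replaces $f$ by functions $\tilde f=y^\beta f$, which are supported in $K$ and bounded in $C^s$. Plancherel's theorem for $\Delta_v^r\tilde f$, averaged over $|v|\le h$, shows that the Fourier transform of $\tilde f$ has squared $L^2$ norm $\lesssim h^{2s}$ on $\{|\xi|\ge1/(2h)\}$. Passing to polar coordinates, we get for $j\ge1$
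\[
\|V\|^2_{H^m(\Sp\times\R)}\lesssim h^{-2N-2m}\,h^{N-1}\,h^{2s},\qquad m\le A .
\]
The same bound holds for $j=0$, because the derivatives of $\hat f$ are bounded. Derivatives of order $m$ of the second factor of $F$ have squared $L^2(K)$ norm $\lesssim h^{1-2m}$. Hence $\|F\|_{H^A}^2\lesssim h^{2s-N-2A}$.

Since $|V|\lesssim h^{s-N-1}$ and $A>N$, the region $|t|>2M$ contributes $\lesssim h^{s-N}(M/h)^{-A}\le h^sM^{-A}$ to $f^{(j)}$, uniformly on $K$. On the remaining region we apply Lemma~\ref{lem:quad} with $T=2M$ and mesh $h/M$. This produces $O(M^{N+1}h^{-N})$ nodes $(\theta_k,t_k)$, with output weights $c_kV(\theta_k,t_k)$ and $|c_k|\lesssim(h/M)^N$. The resulting network approximates $f^{(j)}$ with mean square error $\lesssim h^{2s}M^{-2A}$.

\medskip\noindent\emph{Step 2: choosing the readings.}
Fix a node $(\theta,t)$. Write $V(\theta,t)=\int g\,\omega$, where $g=D_{j,\theta}f$ and $\omega$ is the remaining factor of the integrand, set to zero outside $B(0,1+r)$. Let $Q$ be the union of the cubes of a $\delta$-grid that meet the slab
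\[
\{y\in B(0,1+r):\ |t-\langle\theta,y\rangle|\le3Mh\}.
\]
There are $O(Mh\delta^{-N})$ such cubes. As $\|g\|_{C^s}\lesssim1$, polynomial interpolation at $O(1)$ points in each cube gives a function $Ig$ with $|g-Ig|\lesssim\delta^s$ on $Q$. Split
\[
V(\theta,t)=\int_Q(Ig)\,\omega+\int_Q(g-Ig)\,\omega+\int_{Q^c}g\,\omega .
\]
The first term is a linear combination of the interpolation data. We estimate each of the other two by importance sampling, using $L=\lceil h\delta^{-N}\rceil$ independent points with density proportional to $|\omega|$ on the domain of integration.

We have $\int|\omega|\lesssim h^{-N}$. For $j\ge1$, also $|g|\lesssim h^s$ and $\int_{Q^c}|\omega|\lesssim h^{-N}M^{-A}$, since $\kappa_j$ is a Schwartz function. For $j=0$ the third term vanishes, because $|t|\le2M$ implies $K\subset Q$. We thus obtain an unbiased linear estimate of $V(\theta,t)$ from $O(Mh\delta^{-N})$ readings, at points chosen independently of $f$, with variance
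\[
\lesssim L^{-1}h^{-2N}\big(\delta^{2s}+h^{2s}M^{-2A}\big).
\]
Given the nodes, we draw these estimates independently. Using them in place of $V(\theta_k,t_k)$ adds to the mean square error at most a constant times
\[
M^{N+1}h^{-N}\cdot\Big(\frac hM\Big)^{2N}\cdot h\cdot L^{-1}h^{-2N}\big(\delta^{2s}+h^{2s}M^{-2A}\big)
\le\Big(\frac\delta h\Big)^N\big(\delta^{2s}+h^{2s}M^{-2A}\big).
\]

\medskip\noindent\emph{Step 3: adding the levels.}
By \eqref{eq:par}, level $j$ has mean square error $\lesssim2^{-2Js}2^{-i/2}$. Up to constants, its numbers of nodes and of readings are
\[
M^{N+1}h^{-N}\le2^{JN}2^{-i/2}\qquad\text{and}\qquad M^{N+2}h^{1-N}\delta^{-N}\le2^{J(2N-1)}2^{-\mu i}.
\]
Summing over $i$, and using \eqref{eq:bias} and the triangle inequality for the root mean square errors, we obtain \eqref{eq:goal}.\qed

\subsection{Results on manifolds}\label{sec:man}

Let $\mathcal M\subset\R^N$ be a smooth compact $d$-dimensional manifold without boundary, with a finite atlas $\mathcal A$. We assume that each chart $(U,\phi)\in\mathcal A$ extends to a smooth chart on a neighborhood of $\overline U$. Following the architecture of \cite{NNSSS}, a node now also draws a chart, reads $f$ at $q$ points of $\mathcal M$, and contributes
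\[
G\big(f(y_1),\dots,f(y_q)\big)\,\mathbf 1_U(x)\,\rho(\langle w,\phi(x)\rangle+b),\qquad w\in\R^d .
\]
Targets lie in the unit ball of $C^s(\mathcal M)$, errors are measured in $L^2(\mathcal M)$, and constants may depend on $\mathcal M$ and $\mathcal A$.

\begin{proof}[Proof of Theorem~\ref{thm:man}]
Here $K$ is the unit ball of $\R^d$. For the upper bound, rescale so that $\phi(\overline U)\subset K$ for every chart, and take a smooth partition of unity $(\vartheta_U)$ subordinate to the atlas. The functions $(\vartheta_Uf)\circ\phi^{-1}$, extended by zero, lie in a fixed multiple of $\F$, and each of their values costs at most one reading of $f$. Each node draws a chart uniformly, runs the construction of Section~\ref{sec:iid} there, and multiplies its output weight by $|\mathcal A|$. The Jacobians are bounded, so the bounds on the bias and on $\E\|X\|^2$ change only by constants.

For the lower bound, note that the sets $\partial U$ are closed and nowhere dense. We may therefore identify $K$ with a closed coordinate ball in $\mathcal M$ that meets none of them. For functions supported in $K$, the norms on $\mathcal M$ are equivalent to the Euclidean ones. Section~\ref{sec:low} uses the form of a node only through Lemma~\ref{lem:corr}, so it suffices to prove that lemma for $R=\mathbf 1_U\,\gamma(\langle\theta,\phi\rangle)$.

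If $K\cap U=\emptyset$, there is nothing to prove. Otherwise $K\subset U$. Then $\phi$ maps the support of $\chi_{h,z}$ into a ball of radius $O(h)$. Moreover, every hyperplane that meets $\phi(K)$ meets $\phi(U)$ in a set of volume $\gtrsim1$. The proof of Lemma~\ref{lem:corr} now gives $|(R,\chi_{h,z})|\lesssim h^{d-1/2}\|R\|_{L^2(\mathcal M)}$.
\end{proof}

\subsection{Proofs of technical lemmas}\label{sec:tech}

\subsubsection{Proof of Lemma~\ref{lem:rep}: the integral representation}

Let $c_N=\frac12(2\pi)^{1-N}|\Sp|$, $r_0=0$, and $r_j=r$ for $j\ge1$. Define $\psi_j$ and $\kappa_j$ by
\begin{equation}\label{eq:kappa}
\hat\psi_j(\tau)=\frac{c_N|\tau|^{N-1}\eta_j(\tau)}{(e^{i\tau}-1)^{r_j}},\qquad\hat\kappa_j=\hat\psi_j/\hat\rho,
\end{equation}
both taken to be zero off the support of $\eta_j$. For $j\ge1$, the denominator $e^{i\tau}-1$ does not vanish on this support, so $\hat\psi_j\in C_c^\infty$. The function $\hat\psi_0$ is Lipschitz with compact support. In both cases $\psi_j\in L^1$.

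By Wiener's lemma, $1/\hat\rho$ agrees on $[-2,2]$ with the Fourier transform of an integrable function. Hence $\kappa_j\in L^1\cap L^\infty$ and $\psi_j=\kappa_j*\rho$. The function $\kappa_j$ is real because $\hat\kappa_j(-\tau)=\overline{\hat\kappa_j(\tau)}$. If $\rho$ is a Schwartz function, then $\hat\kappa_1\in C_c^\infty$.

Write $h=h_j$. The function $D_{j,\theta}f$ is supported in $B(0,1+r)$, and its Fourier transform at $\tau\theta$ is $(e^{ih\tau}-1)^{r_j}\hat f(\tau\theta)$. By Fourier inversion for $\psi_j$, the right side of \eqref{eq:rep} equals
\[
h^{-N}\iint D_{j,\theta}f(y)\,\psi_j\Big(\frac{\langle\theta,x-y\rangle}h\Big)\dd y\dd\theta
=\frac{c_N}{2\pi}\int_{\Sp}\int_\R\eta_j(h\tau)\hat f(\tau\theta)e^{i\tau\langle\theta,x\rangle}|\tau|^{N-1}\dd\tau\dd\theta .
\]
This is the inversion formula for $f^{(j)}$ in polar coordinates.\qed

\subsubsection{Proof of Lemma~\ref{lem:lin}: linearization}

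We use score functions, as in the proof of the van Trees inequality \cite{GL}. Let $f_\zeta=\sum_\nu\zeta_\nu g_\nu$, where the $\zeta_\nu$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Their joint density $p$ is $C^1$ with compact support. The scores $S_\nu=-\partial_\nu p/p=\pi\tan(\pi\zeta_\nu/2)$ satisfy
\[
\E_\zeta[S_\nu S_{\nu'}]=\pi^2\delta_{\nu\nu'},\qquad\E_\zeta[S_\nu\zeta_{\nu'}]=\delta_{\nu\nu'} .
\]
Write $X(f_\zeta)=W(\zeta)R$, where $R$ is the node's ridge function normalized in $L^2(K)$. If that function vanishes, take $W=R=0$. By \eqref{eq:MC} and \eqref{eq:hyp}, for $\zeta$ in the support of $p$,
\[
\|f_\zeta-\E X(f_\zeta)\|\le\eps,\qquad\E W(\zeta)^2\le n\eps^2+\|\E X(f_\zeta)\|^2\lesssim1+n\eps^2 .
\]
In particular, $\E_\zeta W^2<\infty$ for almost every realization of the node. Fix such a realization, and put $\ell_\nu=\E_\zeta[S_\nu W]$.

Suppose that $\sum_\nu c_\nu g_\nu$ vanishes at $y_1,\dots,y_q$. Since $W$ depends only on the readings, it is constant along lines parallel to $c=(c_\nu)$. The function $W\partial_cp$ is integrable by Cauchy--Schwarz, and integrating along these lines first gives
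\[
\sum_\nu c_\nu\ell_\nu=-\int W\,\partial_cp\dd\zeta=0 .
\]
So $(\ell_\nu)$ is a linear combination of the vectors $(g_\nu(y_l))_\nu$, $l=1,\dots,q$. Choosing the coefficients by the pseudoinverse, we obtain a measurable combination $\lambda$ of $q$ point evaluations with $\lambda(g_\nu)=\ell_\nu$.

Bessel's inequality gives $\sum_\nu\ell_\nu^2\le\pi^2\E_\zeta W^2$, which proves the second claim. By Fubini's theorem,
\[
g_\nu-\E[\lambda(g_\nu)R]=\E_\zeta\big[S_\nu\,\big(f_\zeta-\E X(f_\zeta)\big)\big],
\]
and Bessel's inequality for $L^2(K)$-valued functions proves the first.\qed

\subsubsection{Proof of Lemma~\ref{lem:scales}: the response across levels}

Let $a$ be smooth and supported in $K$, let $y\in B(0,\frac14)$, and let $h=h_j$ with $3\le j\le J$. Choose $z\in Y_h$ with $|y-z|\le h$. Then $a_{h,y}$ is supported in $B(z,2h)$. Apply Lemma~\ref{lem:kergin} in the variable $(x-z)/(4h)$. It shows that, at the $q$ points of $\lambda$, the function $h^sa_{h,y}$ agrees with a combination of the functions \eqref{eq:mask} centered at $z$, with coefficients $\lesssim\|a\|_{C^{q-1}}$. Hence
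\begin{equation}\label{eq:atom}
h^s|\lambda(a_{h,y})|\lesssim\|a\|_{C^{q-1}}\,\Lambda .
\end{equation}

Call a level $j\in\{3,\dots,J\}$ \emph{exceptional} if $j\in\{3,J\}$, or if the distance between two of the points lies in $[h_j/4,4h_j]$. There are $O(q^2)$ exceptional levels, and each contributes at most $q\Lambda$ to the sum.

Let $j$ be any other level, and let $j_-<j<j_+$ be the nearest exceptional levels. Write $h=h_j$ and $h_\pm=h_{j_\pm}$. No distance between the points lies in $[h_+/2,2h_-]$. Suppose that $\lambda(\chi_{h,z})\ne0$, and let $y$ be one of the points in the support of $\chi_{h,z}$. Let $T$ be the Taylor polynomial of $\chi_{h,z}$ at $y$ of degree $N-1$. At each of the $q$ points,
\[
\chi_{h,z}=T\,\chi_{h_-,y}+(\chi_{h,z}-T)\,\chi_{h_+,y}.
\]
Indeed, within distance $h_+/2$ of $y$ both cutoffs equal $1$, and beyond distance $2h_-$ all three terms vanish.

The first summand has the form $a_{h_-,y}$ with $\|a\|_{C^{q-1}}\lesssim(h_-/h)^{N-1}$. By Taylor's theorem, the second has the form $a_{h_+,y}$ with $\|a\|_{C^{q-1}}\lesssim(h_+/h)^N$. Since $s=N-\frac12$, inequality \eqref{eq:atom} gives
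\[
h^s|\lambda(\chi_{h,z})|\lesssim\Big[\Big(\frac h{h_-}\Big)^{1/2}+\Big(\frac{h_+}h\Big)^{1/2}\Big]\Lambda .
\]
At most $q$ bumps contribute at each level. The sum over $j_-<j<j_+$ is thus bounded by two geometric series, and is $\lesssim\Lambda$. There are $O(q^2)$ such ranges of levels.\qed

\subsubsection{Proof of Lemma~\ref{lem:bump}: the cost of one bump}

Let $B'=B(0,\frac12)$, and let $\Pi$ be the orthogonal projection of $L^2(B')$ onto the polynomials of degree at most $\ell$. The orthogonal projection $E_\theta$ onto the ridge functions with direction $\theta$ averages over the slices $\langle\theta,x\rangle=t$. In coordinates $(t,x')$, it sends $t^k(x')^\beta$ to a multiple of $t^k(\frac14-t^2)^{|\beta|/2}$, and to $0$ if $|\beta|$ is odd. So $E_\theta$ preserves the range of $\Pi$ and, being self-adjoint, commutes with $\Pi$. Consequently, $\Pi$ maps all sums of ridge functions with the $m$ directions of $U$ into one space $W$ of dimension at most $m(\ell+1)$.

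For $z'\in Z_h$, let $U'$ be the translate of $U$ by $z'-z$. It has the same directions as $U$. As $|z'-z|\le\frac14$, we have $\|\chi_{h,z'}-U'\|_{L^2(B')}\le\frac14\|\chi_{h,z'}\|$. Jackson's inequality in $L^2$ gives
\[
\|\chi_{h,z'}-\Pi\chi_{h,z'}\|_{L^2(B')}\lesssim\ell^{-1}\|\chi_{h,z'}\|_{H^1}\lesssim(\ell h)^{-1}\|\chi_{h,z'}\|,
\]
and the left side is at most $\frac14\|\chi_{h,z'}\|$ for a suitable $\ell\asymp1/h$. Since $\Pi U'\in W$, each of the orthonormal functions $\chi_{h,z'}/\|\chi_{h,z'}\|$ lies within $\frac12$ of $W$. By \eqref{eq:dim}, $m(\ell+1)\ge\frac34|Z_h|\gtrsim h^{-N}$.\qed

\section{Discussion}

We have identified two separate costs of leaving an RVFL network untrained. The first comes from reading too few values. A node with $q$ readings cannot tell a small bump from a small change in a polynomial of degree $q-1$, so independent nodes can use at most $q-1$ derivatives to reduce their variance. This is why the construction of Igelnik and Pao misses the rate $1/n$, and why $N+1$ readings restore it.

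The second cost comes from the shape of a node. At resolution $h$ there are about $h^{-N}$ bumps, and each needs about $h^{1-N}$ ridge functions. The output weights must therefore use at least of the order of $h^{1-2N}$ readings in total, however they are computed. In particular, the matrix taking samples to output weights in a rate-optimal linear method has at least of the order of $n^{2-1/N}$ nonzero entries.

Several questions remain. Our readings are noiseless and nonadaptive, the error is measured in $L^2$, and we have not tracked the dependence of the constants on $N$. For monotone sigmoids with i.i.d.\ nodes, we have not determined the logarithmic factor at $\sigma=N$. Finally, the upper bound of Theorem~\ref{thm:dep} passes to manifolds chart by chart, but our proof of its lower bound uses translations and does not cover overlapping nonlinear charts.

\end{document}
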